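# Confidence Ellipsoids from Random Affine Hulls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given samples from an arbitrary distribution on $\mathbb R^d$, we want a set of small volume that carries a prescribed amount of probability. Gao, Shan, Srinivas and Vijayaraghavan showed how to find, in polynomial time, an ellipsoid whose volume is within a factor $\exp(\tilde O(d^{1/2}))$ of the best Euclidean ball with slightly larger coverage.

We give a simpler proof of their theorem, using a different algorithm. It centers an ellipsoid at a random sample point and stretches it along the affine hull of about $\sqrt d$ random sample points. The analysis rests on one fact: among any $m+1$ points of a ball of radius $R$, one is within $(1+1/m)R$ of the average of the others. It uses no covariance matrices, robust mean estimation or VC theory. The same argument removes the dependence of the approximation factor on the coverage level, and lowers the dependence of the sample size on the dimension from $d^2$ to $\sqrt d$.

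## 1 Introduction

Let $\mathcal D$ be an unknown distribution on $\mathbb R^d$. The *coverage* of a set $S$ is $\mathcal D(S)=\mathbb P_{y\sim\mathcal D}[y\in S]$. Given independent samples and a target $\delta\in(0,1)$, we would like to solve

$$\min\ \operatorname{vol}(S)\qquad\text{s.t.}\qquad \mathcal D(S)\ge\delta .$$

Since nothing is assumed about $\mathcal D$, an algorithm is measured against a restricted family of sets.

**Competing with Euclidean balls.** Following Gao et al. (2025a), fix a slack $\gamma>0$. Call $S$ *$\Gamma$-competitive with balls* if $\mathcal D(S)\ge\delta$ and

$$\operatorname{vol}(S)^{1/d}\le\Gamma\cdot\operatorname{vol}(B^\star)^{1/d},$$

where $B^\star$ is a smallest ball with coverage at least $\delta+\gamma$. Balls and ellipsoids are closed, and may degenerate to a point.

Balls centered at sample points give $\Gamma=2$, and coresets give $\Gamma=1+\tilde O(1/\log d)$ for constant $\delta$ and $\gamma$. The main theorem of Gao et al. (2025a, Theorem 1.1) does much better by returning an ellipsoid. From $n=\Omega(d^2/\gamma^2)$ samples, in polynomial time and with high probability, it obtains coverage $\delta$ and the factor

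$$\Gamma=1+O\big(d^{-1/2+o(1)}(\gamma\delta)^{-1}\big) \tag{1}$$

against the smallest ball with coverage $\delta+\gamma+O(\sqrt{d^2/n})$.

### 1.1 Our Results

We prove that theorem in the following stronger form.

**Theorem 1.1 (Confidence ellipsoids competitive with balls).** *Let $\delta,\gamma,\eta\in(0,1)$ with $\delta+\gamma\le1$. There is an algorithm that takes $n\ge100\sqrt d\,\gamma^{-2}\ln(4/\eta)$ i.i.d. samples from an arbitrary distribution $\mathcal D$ on $\mathbb R^d$, runs in time polynomial in $d$, $1/\gamma$ and $\ln(4/\eta)$, and outputs an ellipsoid $S$ with the following guarantee. If $B^\star$ is any ball with $\mathcal D(B^\star)\ge\delta+\gamma$, then with probability at least $1-\eta$,*

$$\mathcal D(S)\ge\delta\qquad\text{and}\qquad \operatorname{vol}(S)^{1/d}\le\Big(1+\frac{17+32\ln d}{\sqrt{\gamma d}}\Big)\operatorname{vol}(B^\star)^{1/d}.$$

This factor satisfies (1) for all $\delta$ and $\gamma$, and the comparison ball in (1) is an admissible choice of $B^\star$. With $n=\Omega(d^2/\gamma^2)$ samples, we may take $\eta=\exp(-\Omega(d^{3/2}))$.

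**What is simpler.** The original proof enumerates $O(n^2)$ coarse balls and diagonalizes the covariance of the points in each. It counts the large eigenvalues and shrinks their directions. It then shows that the mean of the transformed points can stand in for the center of $B^\star$. That step combines a bound on the mean of a large subset, a bound on its variance, and a Chebyshev argument (their Lemma 3.3, Claim 3.4 and Lemma 2.1, assembled in Lemma 3.6). Finally, it invokes uniform convergence over all ellipsoids.

Our algorithm never estimates the center of $B^\star$, so it has no need to control the influence of outliers. The coarse balls, the spectral analysis and the mean and variance estimates are all replaced by one counting argument, Lemma 2.1. Uniform convergence is replaced by the Chernoff bound for a binomial variable, which is the only result we quote.

### 1.2 Prior and Related Approaches

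**Confidence ellipsoids.** The closest work is Gao et al. (2025a). We keep their idea that an ellipsoid can afford about $\sqrt d$ long axes, and that this cost should be balanced against the excess length of the other axes. What changes is how the long axes are chosen and why the others can be short. We know of no other proof of their theorem.

Their later paper (Gao et al., 2025b) competes with ellipsoids of condition number $\beta$, using semidefinite duality and the Brascamp–Lieb inequality. It obtains $\Gamma=(4\beta)^{O(\theta)}$ while multiplying the uncovered mass by $O(1/\theta)$, so it does not yield (1) at a fixed coverage level.

**Coresets and spans of samples.** Bădoiu et al. (2002) showed that an approximate center for a minimum enclosing ball is determined by a subset of the points whose size does not depend on $d$. Bădoiu and Clarkson (2003) showed that $O(1/\varepsilon)$ points suffice for a factor $1+\varepsilon$ in radius. Up to constants, the counting step of Lemma 2.1 also follows from this theorem, but it is weaker and we prove it directly.

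In the presence of outliers, the coreset algorithms of Bădoiu et al. (2002) and Ding (2020) take time exponential in $1/\varepsilon$, because they must guess a subset consisting only of inliers. Spans of small samples have been used for the 1-median problem (Bădoiu et al., 2002) and for subspace approximation with outliers (Deshpande and Pratap, 2020).

**Random sampling.** The symmetry step of Lemma 2.1 is the classical leave-one-out argument, as in Efron (1965) and the sampling lemma of Gärtner and Welzl (2001). Fitting candidates to small random samples and keeping the best is the RANSAC scheme of Fischler and Bolles (1981). Claim 3.1 is a standard fact about empirical quantiles. Ding (2020) uses a version of it, his Sandwich Lemma, to choose among candidate balls.

## 2 Technical Overview

Let $B^\star$ have radius $R$, and think of $\delta$ and $\gamma$ as constants. We show that most of the mass of $B^\star$ lies within distance $(1+O(1/k))R$ of the affine hull of $k$ random samples. Samples outside $B^\star$ do no harm, however far away they are, since enlarging a hull only decreases distances to it.

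This places most of the mass of $B^\star$ in a cylinder of nearly optimal radius. To obtain a bounded set, we use the fact that all of $B^\star$ is within $2R$ of any one of its points. This crude bound is needed in only $k$ of the $d$ directions, and it costs a factor $1+O((k/d)\log d)$ in $\operatorname{vol}^{1/d}$. Taking $k\approx\sqrt d$ balances the two losses.

### 2.1 Most of a Ball Is Near a Random Affine Hull

Write $\operatorname{aff}$ for the affine hull and $\operatorname{dist}$ for Euclidean distance.

**Lemma 2.1 (Few points are far from the hull of the others).** *Let $B$ be a ball of radius $R$, let $k,m\ge1$ be integers, and let $y_0,y_1,\dots,y_k$ be i.i.d. from $\mathcal D$. Then*

$$\mathbb P\Big[\,y_0\in B\ \text{ and }\ \operatorname{dist}\big(y_0,\operatorname{aff}\{y_1,\dots,y_k\}\big)>\big(1+\tfrac1m\big)R\,\Big]\le\frac m{k+1}.$$

*Proof.* Call an index $i$ *far* if $y_i\in B$ and $\operatorname{dist}(y_i,\operatorname{aff}\{y_j:j\ne i\})>(1+1/m)R$. By symmetry, all $k+1$ indices are far with the same probability. So it suffices to show that there are never more than $m$ far indices.

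Suppose $I$ is a set of $m+1$ far indices. Let $\mu$ be the average of $(y_i)_{i\in I}$, and let $c$ be the center of $B$. The average minimizes the sum of squared distances, so

$$\sum_{i\in I}\|y_i-\mu\|^2\le\sum_{i\in I}\|y_i-c\|^2\le(m+1)R^2 .$$

Hence $\|y_i-\mu\|\le R$ for some $i\in I$. The average $\mu'$ of the other $m$ points lies in $\operatorname{aff}\{y_j:j\neq i\}$, and $y_i-\mu'=(1+1/m)(y_i-\mu)$. So $i$ is not far, a contradiction. ∎

### 2.2 From an Affine Hull to an Ellipsoid

For the rest of the paper, set

$$m=\big\lceil\sqrt{\gamma d}\,\big\rceil,\qquad k=\lfloor4m/\gamma\rfloor,\qquad\lambda=\min\{1,\,k/d\}.$$

A *trial* draws independent samples $p,y_1,\dots,y_k$ from $\mathcal D$, puts $V=\operatorname{aff}\{p,y_1,\dots,y_k\}$, and defines a score and its sublevel sets by

$$s(x)=\sqrt{\operatorname{dist}(x,V)^2+\lambda\|x-p\|^2},\qquad E(r)=\{x:s(x)\le r\}. \tag{2}$$

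Let $\omega_d$ denote the volume of the unit ball.

**Lemma 2.2 (One trial).**

*(i) For every outcome of the trial and every $r\ge0$, the set $E(r)$ is an ellipsoid of volume at most $\omega_d\,(\lambda^{-\lambda/2}r)^d$.*

*(ii) Let $B^\star$ be a ball of radius $R$ with $\mathcal D(B^\star)\ge\delta+\gamma$, and let $\rho=(1+1/m+2\lambda)R$. With probability at least $(\delta+\gamma)/2$, we have $\mathcal D(E(\rho))\ge\delta+\gamma/2$.*

*Proof.* (i) Write $x=p+u+w$, with $u$ parallel to $V$ and $w$ orthogonal to it. Then $s(x)^2=\lambda\|u\|^2+(1+\lambda)\|w\|^2$. So $E(r)$ has $\dim V$ semi-axes of length $r/\sqrt\lambda$, and the others have length at most $r$. The bound follows because $\lambda\le1$ and $\dim V\le\min\{k,d\}=\lambda d$.

(ii) Let $F$ be the set of points of $B^\star$ at distance more than $(1+1/m)R$ from $\operatorname{aff}\{y_1,\dots,y_k\}$. Lemma 2.1 gives $\mathbb E[\mathcal D(F)]\le m/(k+1)\le\gamma/4$. By Markov's inequality, $\mathcal D(F)\le\gamma/2$ with probability at least $1/2$. Independently, $p\in B^\star$ with probability at least $\delta+\gamma$. When both events occur, $B^\star\setminus F$ has mass at least $\delta+\gamma/2$, and each of its points $x$ satisfies

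$$s(x)^2\le(1+1/m)^2R^2+\lambda(2R)^2\le\rho^2. \qquad ∎$$

## 3 Finding Confidence Ellipsoids Competitive with Balls

It remains to repeat the trial and to choose $r$ without knowing $R$. The algorithm reads $r$ off a fresh sample.

> **Algorithm** Random_Hull_Ellipsoid
>
> **Input:** samples from $\mathcal D$, coverage $\delta$, slack $\gamma$, failure probability $\eta$
>
> **Output:** an ellipsoid $S\subset\mathbb R^d$
>
> 1. Set $a=\delta+\gamma$, $\ \ell=\ln(4/\eta)$, $\ L=\lceil2\ell/a\rceil$ and $N=\lceil64\ell/\gamma^2\rceil$.
> 2. Run $L$ independent trials, obtaining scores $s_j$ and ellipsoids $E_j(\cdot)$ as in (2).
> 3. Draw $N$ fresh samples. For each $j$, let $r_j$ be the least $r$ such that $E_j(r)$ contains at least $(\delta+\gamma/4)N$ of them.
> 4. Return $S=E_j(r_j)$ for an index $j$ that minimizes $r_j$.

We use the Chernoff bound in the following form (see Janson et al., 2000, Theorem 2.1). If $Z\sim\operatorname{Bin}(N,\pi)$ and $\varepsilon>0$, then

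$$\max\big\{\mathbb P[Z\ge(\pi+\varepsilon)N],\ \mathbb P[Z\le(\pi-\varepsilon)N]\big\}\le\exp\Big(-\frac{N\varepsilon^2}{2\pi+\varepsilon}\Big). \tag{3}$$

For $u\in(0,1)$, let $q_j(u)=\min\{r\ge 0:\mathcal D(E_j(r))\ge u\}$. The minimum exists because distribution functions are right-continuous.

**Claim 3.1 (Empirical radii are accurate).** *Fix the outcomes of the trials. For each $j$, with probability at least $1-2e^{-2\ell/a}$,*

$$q_j(\delta)\le r_j\le q_j(\delta+\gamma/2).$$

*Proof.* If $r_j<q_j(\delta)$, then at least $(\delta+\gamma/4)N$ fresh samples fall in $\{x:s_j(x)<q_j(\delta)\}$, a set of mass at most $\delta$. If $r_j>q_j(\delta+\gamma/2)$, then fewer than $(\delta+\gamma/4)N$ fall in $E_j(q_j(\delta+\gamma/2))$, a set of mass at least $\delta+\gamma/2$.

Binomial tails are monotone in the success probability. So we may apply (3) with $\varepsilon=\gamma/4$, and with $\pi=\delta$ and $\pi=\delta+\gamma/2$ respectively. In both cases $2\pi+\varepsilon\le2a$, so each event has probability at most $\exp(-N\gamma^2/(32a))\le e^{-2\ell/a}$. ∎

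### 3.1 Completing the Proof of Theorem 1.1

*Proof.* Let $R$ be the radius of $B^\star$, and let $\rho$ be as in Lemma 2.2. Call trial $j$ *good* if $\mathcal D(E_j(\rho))\ge\delta+\gamma/2$.

**Success probability.** Since $\ell\ge1\ge a$, we have $L\le3\ell/a$. The probability that no trial is good, or that the conclusion of Claim 3.1 fails for some $j$, is at most

$$(1-a/2)^L+2Le^{-2\ell/a}\le e^{-\ell}+6(\ell/a)e^{-2\ell/a}\le4e^{-\ell}=\eta .$$

Here we used Lemma 2.2(ii) and the inequality $ze^{-z}\le1/2$. Assume from now on that neither failure occurs.

**Coverage.** Every $j$ has $r_j\ge q_j(\delta)$. So every candidate $E_j(r_j)$, and in particular $S$, has coverage at least $\delta$.

**Volume.** A good trial has $r_j\le q_j(\delta+\gamma/2)\le\rho$, so the smallest $r_j$ is at most $\rho$. By Lemma 2.2(i),

$$\operatorname{vol}(S)^{1/d}\le\lambda^{-\lambda/2}\Big(1+\frac1m+2\lambda\Big)\operatorname{vol}(B^\star)^{1/d}. \tag{4}$$

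Since $1/d\le\lambda\le1$, the number $t=\frac\lambda2\ln\frac1\lambda$ lies in $[0,1]$, and $\lambda^{-\lambda/2}=e^t\le1+2t\le1+\lambda\ln d$. Also $\lambda\le8/\sqrt{\gamma d}$. This is trivial if $\gamma d<1$, and otherwise it follows from $m\le2\sqrt{\gamma d}$. The parenthesis in (4) is at most $4$, so the whole factor is at most

$$1+\frac1m+2\lambda+4\lambda\ln d\ \le\ 1+\frac{17+32\ln d}{\sqrt{\gamma d}}.$$

**Samples and time.** We have $L\le3\ell/\gamma$, $\ k+1\le9\sqrt d/\gamma$ and $N\le65\ell/\gamma^2$. So the algorithm uses $L(k+1)+N\le100\sqrt d\,\ell/\gamma^2$ samples. For each trial, it computes the orthogonal projection onto $V$, then evaluates and sorts $N$ squared scores. This takes polynomial time, and gives the center and the defining quadratic form of $S$ explicitly. ∎

*Remark 3.2 (Finite point sets).* Suppose a ball $B^\star$ contains at least a $\delta$ fraction of a finite set $Y$. Apply Theorem 1.1 to the uniform distribution on $Y$, with coverage $(1-\gamma)\delta$ and slack $\gamma\delta$. With probability at least $1-\eta$, the output contains at least $(1-\gamma)\delta|Y|$ points and has factor $1+O(\log(2d)/\sqrt{\gamma\delta d})$ against $B^\star$. This recovers the bound of the finite-set theorem of Gao et al. (2025a, Theorem 2.2), although their algorithm for that problem is deterministic and ours is randomized.

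## References

M. Bădoiu and K. L. Clarkson. Smaller core-sets for balls. In *SODA*, 2003.

M. Bădoiu, S. Har-Peled, and P. Indyk. Approximate clustering via core-sets. In *STOC*, 2002.

A. Deshpande and R. Pratap. Subspace approximation with outliers. arXiv:2006.16573, 2020.

H. Ding. A sub-linear time framework for geometric optimization with outliers in high dimensions. In *ESA*, 2020. arXiv:2004.10090.

B. Efron. The convex hull of a random set of points. *Biometrika*, 52, 1965.

M. A. Fischler and R. C. Bolles. Random sample consensus: a paradigm for model fitting with applications to image analysis and automated cartography. *Communications of the ACM*, 24, 1981.

C. Gao, L. Shan, V. Srinivas, and A. Vijayaraghavan. Computing high-dimensional confidence sets for arbitrary distributions. In *COLT*, 2025a. arXiv:2504.02723.

C. Gao, L. Shan, V. Srinivas, and A. Vijayaraghavan. Learning confidence ellipsoids and applications to robust subspace recovery. arXiv:2512.16875, 2025b.

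B. Gärtner and E. Welzl. A simple sampling lemma: analysis and applications in geometric optimization. *Discrete & Computational Geometry*, 25, 2001.

S. Janson, T. Łuczak, and A. Ruciński. *Random Graphs*. Wiley, 2000.
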